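# Reward Translation for $k$ ω-Regular Objectives with a $k$-State Tracker

Claude

*Autonomous unpublished manuscript*

Hahn, Perez, Schewe, Somenzi, Trivedi, and Wojtczak translate $k$ ω-regular objectives, given as good-for-MDPs Büchi automata, into a scalar reward that is faithful to a weighted or lexicographic preference on finite Markov decision processes. Their translation multiplies the product of the automata by a *tracker* with $2^k$ states. We show that $k$ states suffice, and that in the worst case no discounted reward machine that reads only labels can do with fewer. For weighted and lexicographic preferences, the new tracker is deterministic and offers the learner one binary choice. With randomisation and exponentially many choices, $k$ states suffice for every monotone utility of the set of satisfied objectives. The translation has a single hyperparameter, with an explicit threshold for rational data. We also determine the exact worst-case tracker size for deterministic co-Büchi objectives: it is $k$ under lexicographic preference, but $\binom{k}{\lfloor k/2\rfloor}$ under equal weights.

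Additional Key Words and Phrases: multi-objective reinforcement learning, ω-regular objectives, reward machines, state complexity

## 1 INTRODUCTION

A reinforcement learning (RL) agent optimises a numerical signal, whereas requirements on a reactive system usually describe its infinite behaviours. A *reward translation* connects the two. It runs a finite machine alongside the unknown environment and pays rewards so that maximising them also maximises the satisfaction of the requirements. The learner must see the state of this machine, so its size multiplies the size of the table to be learned.

For one objective, the limit reachability theorem [15, 16] shows that the states of a good-for-MDPs (GFM) Büchi automaton are enough. Hahn et al. [19] extend this to $k$ competing objectives. In addition to the automata, their machine stores the set of objectives that have seen an accepting transition since the learner last asked to be paid. This tracker has $2^k$ states, one of which they show how to remove. To our knowledge, it is the smallest published tracker for the problem.

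**The Memory Cost of a Preference.** *How many states must a faithful reward translation add to the automata for $k$ objectives?*

### 1.1 Recurrence Objectives

*Example 1.1 (Patrol).* A robot earns $w_i$ if it visits checkpoint $i$ infinitely often. One-way doors may keep it from serving all $k$ checkpoints. Instead of recording the visited set, let a pointer run cyclically through the checkpoints. At position $i$, the robot either reaches checkpoint $i$ and is paid, or skips it and is not. Both choices cost the same amount of discounting, while waiting costs much less. Skipping a checkpoint therefore does not bring the valuable ones round more often. ◀

This idea relies on the utility being a sum. For a utility such as "at least half of the checkpoints", we let the learner *claim* a set of checkpoints and verify one random member. The claim never has to be stored.

### 1.2 Persistence Objectives

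*Example 1.2 (Alarms).* A plant has $k$ alarms, and objective $i$ asks that alarm $i$ eventually stay silent. If the alarms are ranked lexicographically, we will see that it suffices to watch one at a time. If they are equally important, exponentially many states are needed, even for a randomised machine. ◀

Lexicographic preference is treated in [19] as a case of weighted preference. The example shows that this route can lose an exponential factor.

### 1.3 Contributions

The table gives the factor by which our translations multiply the product of the automata. Each entry is also a lower bound for suitable one-state automata, among discounted reward machines that read only labels. In the last two columns, the lower bound refers to the worst preference of the class.

| Automata | Lexicographic | Weighted | Any monotone utility |
|---|---|---|---|
| GFM Büchi | $k$ (was $2^k-1$) | $k$ (was $2^k-1$) | $k$ |
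| Deterministic co-Büchi | $k$ | $\binom{k}{\lfloor k/2\rfloor}$ | $\binom{k}{\lfloor k/2\rfloor}$ |

The first two entries of the top row need only two auxiliary actions. The other entries use exponentially many, although $2k+1$ states and two actions suffice in the lexicographic co-Büchi case. We also replace the three hyperparameters $f,\zeta,\gamma$ of [19] by one. Theorems 3.2 and 3.3 give the precise statements.

For example, the `Bridges` benchmark of [19] has seven objectives and a product with 5,318,784 states. Replacing the factor $2^7$ by $7$ leaves 290,871. Our results concern faithfulness and size. We make no claim about learning speed.

## 2 PRELIMINARIES

Let $k\ge2$ and $[k]=\{1,\dots,k\}$. Vectors in $\mathbb R^d$ are always compared *lexicographically*. If $Y\le Y'$ almost surely for random vectors with finitely many values, then $\mathbb EY\le\mathbb EY'$, with equality only if $Y=Y'$ almost surely. We write $e_i$ for the $i$th unit vector and put
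$$\langle v\rangle_\varepsilon=\sum_{j=1}^d\varepsilon^{j-1}v_j .$$

### 2.1 Markov Decision Processes

A Markov decision process (MDP) $\mathcal M$ has finitely many states and actions, and an initial state. Each state $s$ has at least one enabled action $a$, with a successor distribution $T(s,a)$. A *transition* is a triple $(s,a,s')$ with $T(s,a)(s')>0$. It is labelled by a letter of a finite alphabet $\Sigma$.

Strategies may use history and randomisation. A strategy is *simple* if at each state it draws uniformly from a fixed nonempty set of actions. It is *positional* if all these sets are singletons. There are finitely many simple strategies.

An *end-component* is a nonempty set of state-action pairs whose transitions stay among its states and connect them strongly. Under every strategy, the pairs used infinitely often almost surely form an end-component $C_\infty$, and all transitions of $C_\infty$ occur infinitely often [11]. The next lemma is standard [10, 11].

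**Lemma 2.1.** *For every map $U$ from end-components to $\mathbb R^d$ and every initial state, some simple strategy maximises $\mathbb E\,U(C_\infty)$ among all strategies.*

*Proof.* Let $d=1$. In each maximal end-component $E$, choose an end-component $D_E\subseteq E$ that maximises $U$. Collapse $E$ to one state, keep the actions that can leave it, and add an action that stops with payoff $U(D_E)$. The quotient has no end-components, so it stops almost surely and has an optimal positional strategy. Its value function, read on $\mathcal M$, is a supermartingale under every strategy and is at least $U(D_E)$ on $E$. It therefore bounds $\mathbb E\,U(C_\infty)$.

To attain the bound, lift the positional strategy. If it leaves $E$ by a pair $(s,a)$, play $a$ at $s$. If it stops in $E$, play the actions of $D_E$ uniformly at the states of $D_E$. At all other states of $E$, play the actions of $E$ uniformly.

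For general $d$, one simple strategy is optimal for $\langle U\rangle_\varepsilon$ along a sequence $\varepsilon\to0$. This strategy is lexicographically optimal. □

### 2.2 Automata and Products

Automata have *marked* transitions. A run is Büchi accepting if infinitely many of its transitions are marked, and co-Büchi accepting if all but finitely many are. Automata are assumed complete, with any rejecting sink counted as a state.

A *resolver* for $\mathcal A_1,\dots,\mathcal A_k$ selects a transition for each automaton, state, and letter. In the product
$$\mathcal N=\mathcal M\times\mathcal A_1\times\dots\times\mathcal A_k,$$
an action consists of an action of $\mathcal M$ and a resolver, which moves the automata on the emitted letter. We label each transition of $\mathcal N$ by its *signal* $K\subseteq[k]$, the set of automata that take a marked transition.

An automaton $\mathcal A$ is *GFM* if, for every $\mathcal M$, the maximal acceptance probability in $\mathcal M\times\mathcal A$ equals the maximal probability that $\mathcal M$ emits a word in the language of $\mathcal A$. Deterministic automata are GFM, and every ω-regular language has a GFM Büchi automaton [16].

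For an end-component $D$ of $\mathcal N$, let $\mathrm{Sat}(D)$ be the union of its signals in the Büchi case, and their intersection in the co-Büchi case. Almost surely, the automata that accept are those in $\mathrm{Sat}(C_\infty)$.

## 3 MULTI-OBJECTIVE REWARD TRANSLATION

### 3.1 Monotone Preferences

A *preference* is a map $u\colon2^{[k]}\to\mathbb R^d$ such that $u(\emptyset)=0$ and $X\subseteq Y$ implies $u(X)\le u(Y)$. The *value* of a strategy of $\mathcal M$ is the expectation of $u$ at the set of satisfied objectives. A strategy is *optimal* if its value is maximal.

A preference is *additive* if $u(X)=\sum_{i\in X}w_i$ for vectors $w_i\ge0$. This covers all preferences of [19]:

- weighted preference has $d=1$;
- lexicographic preference has $d=k$ and $w_i=e_i$;
- lexicographic-weighted preference takes each $w_i$ to be a positive multiple of a unit vector.

A preference is *strict* if $u(X)<u([k])$ whenever $X\ne[k]$. Additive preferences with all $w_i>0$ are strict.

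Put $U(D)=u(\mathrm{Sat}(D))$. The value of a strategy of $\mathcal N$ is $\mathbb E\,U(C_\infty)$. The following lemma uses the reasoning of [19, Theorem 4.2].

**Lemma 3.1.** *If all automata are GFM, every optimal strategy of $\mathcal N$ induces an optimal strategy of $\mathcal M$.*

*Proof.* An automaton accepts only if its objective holds. By monotonicity, the induced strategy has at least the value of the strategy of $\mathcal N$. It remains to show that $\mathcal N$ attains the optimal value of $\mathcal M$.

Apply Lemma 2.1 to the product of $\mathcal M$ with deterministic Rabin automata for the objectives. This gives an optimal finite-memory strategy of $\mathcal M$, and hence a finite labelled Markov chain. By the GFM property and Lemma 2.1, each $\mathcal A_i$ can be resolved on this chain so that it accepts with the probability of its language. It then accepts almost surely whenever its objective holds. Use these $k$ resolutions simultaneously. □

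### 3.2 Reward Machines and Faithfulness

A *reward machine* $\mathcal R$ has a finite set $Z$ of states, an initial state $z_0$, and a finite set $B$ of *commands*. In each step, the learner chooses an action of $\mathcal M$ and a command $b$. If $\mathcal M$ emits $\sigma$, the machine moves from $z$ to $z'$ with probability $\delta(z,b,\sigma)(z')$. It outputs a reward $r(z,b,\sigma,z')\in\mathbb R$ and a discount $\gamma(z,b,\sigma,z')\in[0,1[$. The learner sees the state of $\mathcal M\times\mathcal R$ and maximises
$$\mathbb E\sum_{t\ge0} r_t\prod_{s<t}\gamma_s .$$

Commands can be functions of the letter, so they also express choices made after reading it. The discounted translation of [19] is of this form: its $\zeta$-gadget multiplies the discount of an accepting transition by $\zeta$.

The optimal return solves a contracting Bellman equation [23]. We call an action *greedy* if it attains the maximum in this equation. Strategies that use only greedy actions are reward-optimal from every state. If all discounts are positive, every reward-optimal strategy almost surely uses only greedy actions.

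A strategy of $\mathcal M\times\mathcal R$ induces one of $\mathcal M$ by simulating $\mathcal R$. We call $\mathcal R$ *faithful for $\mathcal M$* if every reward-optimal positional strategy induces an optimal strategy.

A *translation with $m$ states* is a family of machines, each with at most $m$ states. It is *faithful* if, for each finite set of MDPs, one of its machines is faithful for all of them. This includes every scheme that works once its hyperparameters are sufficiently extreme, in whatever order they must be chosen.

### 3.3 Main Results

**Theorem 3.2 (Büchi Objectives).** *Let $u$ be a preference and let $n_1,\dots,n_k\ge1$.*

1. *For all GFM Büchi automata with $n_1,\dots,n_k$ states, there are machines $\mathcal R_\varepsilon$, $\varepsilon\in\,]0,1[$, with $k\prod_i n_i$ states and the following property. For every MDP $\mathcal M$ and all sufficiently small $\varepsilon$, every reward-optimal strategy of $\mathcal M\times\mathcal R_\varepsilon$ induces an optimal strategy of $\mathcal M$. If $u$ is additive, the machines use no randomness, and a command is a resolver together with one bit.*
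2. *If $u$ is strict, there are deterministic Büchi automata with $n_1,\dots,n_k$ states for which every faithful translation needs $k\prod_i\max(1,n_i-1)$ states.*
3. *Let $u$ be strict and let objective $i$ be "letter $i$ occurs infinitely often". A translation with a bounded number of commands needs $k$ states even if it only has to be faithful on MDPs whose sole decision is an initial choice between two actions.*

**Theorem 3.3 (Co-Büchi Objectives).** *Consider deterministic co-Büchi automata with $n_1,\dots,n_k$ states.*

1. *For every preference, machines with $\binom{k}{\lfloor k/2\rfloor}\prod_in_i$ states give the optimality guarantee of Theorem 3.2(1).*
2. *For lexicographic preference, $k\prod_in_i$ states suffice, and so do $(2k+1)\prod_in_i$ states with two commands.*
3. *For the objectives $\mathbf{FG}\,p_1,\dots,\mathbf{FG}\,p_k$, where all $n_i=1$, every faithful translation needs $k$ states under lexicographic preference and $\binom{k}{\lfloor k/2\rfloor}$ states under equal positive weights.*

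Sections 4 and 5 prove the upper bounds. Section 6 proves the lower bounds.

## 4 FROM MULTIPLE ω-REGULAR SPECIFICATIONS TO GRADED TRACKERS

### 4.1 Graded Trackers

A *graded tracker* $\mathcal T$ reads signals and has states, commands, and transition probabilities like a reward machine. Each transition carries an integer *level* $\ell\ge1$ and a *payoff* $v\in\mathbb R^d$ with $v\ge0$. The initial state is immaterial in all our constructions.

Let $C$ be an end-component of $\mathcal N\times\mathcal T$. Playing its actions uniformly gives an irreducible Markov chain. The *gain* $g(C)$ is the average payoff of the transitions of least level in $C$, weighted by their stationary frequencies. This extends the weighted-Büchi semantics of [19], which in effect has two levels. The projection $\bar C$ of $C$ to $\mathcal N$ is an end-component with the same signals.

*Definition 4.1 (Exactness).* A tracker is *exact* for $u$ if the following conditions hold.

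- **Soundness.** For every $\mathcal N$ and every end-component $C$ of $\mathcal N\times\mathcal T$, either $g(C)\le U(\bar C)$, or $g(C)<U(D)$ for some end-component $D\subseteq\bar C$.
- **Completeness.** For every nonempty $X\subseteq[k]$, there is a map $\beta_X$ from tracker states to commands such that $g(C)=u(X)$ whenever all commands in $C$ follow $\beta_X$ and $\mathrm{Sat}(\bar C)=X$.

The second alternative in soundness lets a tracker overpay, provided that honest behaviour could earn strictly more. Section 4.4 depends on this freedom.

### 4.2 From Additive Preference to a Pointer

*Definition 4.2 (Pointer Tracker).* The states are $[k]$, and the commands are *wait* and *skip*. In state $j$, on signal $K$, the tracker acts as follows, where $k+1$ means $1$.

| Case | Level | Payoff | Next state |
|---|---|---|---|
| $j\in K$ | 1 | $k\,w_j$ | $j+1$ |
| $j\notin K$, skip | 1 | $0$ | $j+1$ |
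| $j\notin K$, wait | 2 | $0$ | $j$ |

**Theorem 4.3.** *For Büchi objectives and additive $u$, the pointer tracker is exact.*

*Proof.* If $C$ has no transition of level 1, its gain is $0$. Otherwise, the transitions of level 1 move the pointer round the cycle, so each tracker state accounts for a fraction $1/k$ of them. Hence
$$g(C)=\sum_j\theta_jw_j,$$
where $\theta_j\in[0,1]$ is the fraction of departures from $j$ whose signal contains $j$. As $\theta_j=0$ for $j\notin\mathrm{Sat}(\bar C)$, we have $g(C)\le U(\bar C)$.

For completeness, wait exactly in the states of $X$, and suppose $\mathrm{Sat}(\bar C)=X$. If $C$ had no transition of level 1, the pointer would rest at some $j\in X$ that belongs to no signal of $C$, which is impossible. So the formula applies, with $\theta_j=1$ on $X$ and $\theta_j=0$ elsewhere. □

### 4.3 From Monotone Preference to a Random Audit

*Definition 4.4 (Audit Tracker).* The states are $[k]$. A command is a nonempty set $X\subseteq[k]$, called a *claim*. In state $j$, on signal $K$, the tracker acts as follows.

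| Case | Level | Payoff | Next state |
|---|---|---|---|
| $j\notin X$ | 1 | $0$ | uniform in $X$ |
| $j\in X\cap K$ | 2 | $u(X)$ | uniform in $X$ |
| $j\in X\setminus K$ | 3 | $0$ | $j$ |

The learner sees which objective is being audited and may change its claim at every step.

**Theorem 4.5.** *For Büchi objectives and every preference, the audit tracker is exact.*

*Proof.* The gain is $0$ unless the least level in $C$ is 2, so assume that it is. Let $X$ be claimed on a transition of level 2, and let $i\in X$. The tracker can move to $i$, so $C$ contains a state with tracker component $i$.

Follow a path in $C$ from this state up to a first transition of level 2. All earlier transitions have level 3, so the tracker is still in state $i$. The last signal therefore contains $i$. This proves $X\subseteq\mathrm{Sat}(\bar C)$. By monotonicity, $g(C)$ is an average of vectors that are at most $U(\bar C)$.

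For completeness, always claim $X$. After one step the tracker stays within $X$, so an end-component has no transition of level 1. If all its transitions had level 3, some $j\in X$ would belong to none of its signals. Thus $\mathrm{Sat}(\bar C)=X$ implies $g(C)=u(X)$. □

### 4.4 From Co-Büchi Objectives to Chains and Watches

The subsets of $[k]$ can be partitioned into $\binom{k}{\lfloor k/2\rfloor}$ chains under inclusion [7]. Fix such a partition.

*Definition 4.6 (Chain Tracker).* The states and the commands are the chains, and the next state is the commanded chain. Suppose that the command equals the current state and that this chain has a member contained in the signal. The tracker then *selects* the largest such member $Y$, with level $|Y|+1$ and payoff $u(Y)$. All other transitions have level 1 and payoff $0$.

**Theorem 4.7.** *For co-Büchi objectives and every preference, the chain tracker is exact.*

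*Proof.* Every transition of level 1 has payoff $0$, so suppose that $C$ has none. The chain is then constant. The smallest set $Y$ selected in $C$ is contained in all selected sets, and hence in all signals. The transitions of least level are those that select $Y$. Therefore $g(C)=u(Y)\le U(\bar C)$.

For completeness, always command the chain containing $X$. If $\mathrm{Sat}(\bar C)=X$, every transition of $C$ selects a superset of $X$. So $X\subseteq Y\subseteq\mathrm{Sat}(\bar C)=X$. □

For lexicographic preference, we use the following observation.

**Lemma 4.8.** *Let the tracker state $z$ occur in an end-component $C$. Suppose that, for every pair $((x,z),(a,b))\in C$ and every transition of $\mathcal N$ from $(x,a)$, the tracker stays in $z$ with positive probability. Then these pairs $(x,a)$ contain an end-component of $\mathcal N$.*

*Proof.* If $x'$ is a successor of such a pair, then $(x',z)$ is a state of $C$ and has an action in $C$. The pairs are thus closed under successors. Take a bottom strongly connected component. □

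*Definition 4.9 (Watch Tracker).* The states are $[k]$, and the commands are nonempty claims $X\subseteq[k]$. The next state is always uniform in $X$. A transition from $j$ on signal $K$ has level 2 and payoff $u(X)$ if $j\in X\subseteq K$. Otherwise, it has level 1 and payoff $0$.

**Theorem 4.10.** *For co-Büchi objectives and lexicographic preference, the watch tracker is exact.*

*Proof.* For soundness, we may assume that all transitions of $C$ have level 2. If only one claim $X$ occurs, then $X\subseteq\mathrm{Sat}(\bar C)$ and $g(C)=u(X)\le U(\bar C)$.

Otherwise, let $j$ be the least index on which two claims in $C$ differ. Let $Y$ be the common part of the claims below $j$. The first $j-1$ coordinates of $g(C)$ agree with $u(Y)$, and its $j$th coordinate is less than 1. Hence $g(C)<u(Y\cup\{j\})$.

Some claim contains $j$, so the tracker state $j$ occurs in $C$. Every claim made in that state contains $Y\cup\{j\}$. So does every signal read there, and the tracker stays in $j$ with positive probability. Lemma 4.8 gives an end-component $D\subseteq\bar C$ with $\mathrm{Sat}(D)\supseteq Y\cup\{j\}$. Thus $g(C)<U(D)$.

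For completeness, always claim $X$. If $\mathrm{Sat}(\bar C)=X$, every transition of $C$ has level 2 and payoff $u(X)$. □

The exponential command set is not essential for a linear bound.

**Proposition 4.11.** *For co-Büchi objectives and lexicographic preference, there is an exact tracker with $2k+1$ states and two commands.*

*Proof.* The states are $\mathit{offer}_j$ and $\mathit{hold}_j$ for $j\in[k]$, and $\mathit{void}$. The commands are *accept* and *decline*. To *draw* on signal $K$ is to pick $i\in[k]$ uniformly, and to move to $\mathit{offer}_i$ if $i\in K$ and to $\mathit{void}$ otherwise.

- In $\mathit{void}$, or on declining an offer, the tracker draws with level 2 and payoff $0$.
- In $\mathit{hold}_j$, or on accepting $\mathit{offer}_j$, it draws with level 1 and payoff $0$ if $j\notin K$. If $j\in K$, it tosses a fair coin. It then either moves to $\mathit{hold}_j$ with level 3 and payoff $0$, or draws with level 2 and payoff $k\,e_j$.

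For soundness, assume that $C$ has no transition of level 1, and put $X=\mathrm{Sat}(\bar C)$. The transitions of least level are the draws, and a fraction $1/k$ of them pick $i$. Each entry to $\mathit{offer}_i$ yields at most one payoff $k\,e_i$. So $g_i(C)\le1$. The inequality is strict for $i\notin X$, because every signal of $C$ accompanies a draw with positive frequency.

If $g_j(C)=0$ for all $j\notin X$, then $g(C)\le u(X)$. Otherwise, take the least $j\notin X$ with $g_j(C)>0$. Then $g(C)<u(X\cup\{j\})$. The state $\mathit{hold}_j$ occurs in $C$, and all signals read there contain $j$. Lemma 4.8 gives $D\subseteq\bar C$ with $\mathrm{Sat}(D)\supseteq X\cup\{j\}$.

For completeness, accept exactly the offers in $X$. A state $\mathit{hold}_j$ with $j\notin X$ can be left but not re-entered, so it lies in no end-component. If $\mathrm{Sat}(\bar C)=X$, no transition has level 1, and every pick of an index in $X$ is paid. Hence $g(C)=u(X)$. □

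## 5 FROM GRADED TRACKERS TO DISCOUNTED REWARDS

Let $\varepsilon\in\,]0,1[$ and $\eta=\varepsilon^d$. The machine $\mathcal R_\varepsilon$ runs the automata and the tracker together. To a transition with level $\ell$ and payoff $v$ it assigns
$$r=\eta^{\ell}\langle v\rangle_\varepsilon,\qquad\gamma=1-\eta^{\ell}.$$
The MDP underlying $\mathcal M\times\mathcal R_\varepsilon$ is $\mathcal N\times\mathcal T$, independently of $\varepsilon$. For standard Q-learning, take the largest of the discounts as the constant discount factor, and realise the others by moving to a zero-reward sink with the appropriate probability.

For a simple strategy $\mu$ and a state $y$ of $\mathcal N\times\mathcal T$, let $V^\mu_\varepsilon(y)$ be the expected return, and let $G^\mu(y)=\mathbb E^\mu_y\,g(C_\infty)$.

**Lemma 5.1.** *As $\varepsilon\to0$, we have $V^\mu_\varepsilon(y)=\langle G^\mu(y)\rangle_\varepsilon+O(\varepsilon^d)$.*

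*Proof.* Stop the run at each transition of level $\ell$ with probability $\eta^\ell$. Let $H(y)$ be the expected payoff vector of the stopping transition. Then $V^\mu_\varepsilon(y)=\langle H(y)\rangle_\varepsilon$, so it suffices to prove $H(y)=G^\mu(y)+O(\eta)$.

Suppose that $y$ lies in a recurrent class $C$ with least level $\ell$. The length $\tau$ of an excursion from $y$ back to $y$ has finite second moment. Given the excursion, each of its transitions of level $\ell$ is the stopping transition with probability $\eta^\ell+O(\tau\eta^{\ell+1})$. For any other transition, this probability is at most $\eta^{\ell+1}$.

Let $a>0$ be the expected number of transitions of level $\ell$ in an excursion, and let $b$ be their expected total payoff. Renewal at $y$ gives
$$H(y)=\frac{b\,\eta^\ell+O(\eta^{\ell+1})}{a\,\eta^\ell+O(\eta^{\ell+1})}=\frac ba+O(\eta).$$
Expected counts per excursion are proportional to stationary frequencies, so $b/a=g(C)$.

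From any other state, a recurrent class is reached in finite expected time. The probability of stopping before then is $O(\eta)$, and payoffs are bounded. □

**Theorem 5.2.** *Let the automata be GFM and let $\mathcal T$ be exact for $u$. For every $\mathcal M$ and all sufficiently small $\varepsilon$, every reward-optimal strategy of $\mathcal M\times\mathcal R_\varepsilon$ induces an optimal strategy of $\mathcal M$.*

*Proof.* If $v>0$, then $\langle v\rangle_\varepsilon$ is at least a positive multiple of $\varepsilon^{d-1}$ for small $\varepsilon$. By Lemma 5.1 and finiteness, all sufficiently small $\varepsilon$ satisfy
$$G^\mu(y)<G^{\mu'}(y)\ \Longrightarrow\ V^\mu_\varepsilon(y)<V^{\mu'}_\varepsilon(y)$$
for all simple $\mu,\mu'$ and all $y$. Fix such an $\varepsilon$. All simple strategies that use only greedy actions then have the same function $G^\mu$. Call it $G_*$. It is at least $G^{\mu'}$ for every simple $\mu'$.

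Let $\mathrm{val}(x)$ be the optimal value of $\mathcal N$ from $x$, which exists by Lemma 2.1. Let $y_0=(x_0,z_0)$ be the initial state, and let $\pi$ be any reward-optimal strategy.

*Step 1: $G_*(y_0)\ge\mathrm{val}(x_0)$.* Take an optimal simple strategy $\nu$ of $\mathcal N$. In each recurrent class $D$ of $\nu$ with $\mathrm{Sat}(D)\ne\emptyset$, add the commands $\beta_{\mathrm{Sat}(D)}$. Elsewhere, add a fixed command. The result is a simple strategy $\mu$. By completeness, and because gains are at least $0$, it satisfies $G^\mu(y_0)\ge\mathrm{val}(x_0)$.

*Step 2: $\mathbb E^\pi g(C_\infty)=G_*(y_0)$.* Every greedy action belongs to a greedy positional strategy, and so preserves $G_*$ in expectation. Hence $G_*$ is a bounded martingale under $\pi$. Every end-component $C$ of greedy actions is a recurrent class of a greedy simple strategy, so $G_*=g(C)$ on $C$. The claim follows by bounded convergence.

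*Step 3: $\mathbb E^\pi\mathrm{val}(\bar C_\infty)\le\mathrm{val}(x_0)$.* Within an end-component of $\mathcal N$, each state can be reached almost surely from every other. So $\mathrm{val}$ is constant there, which gives the claim its meaning. This constant is at least $U(D)$ for each end-component $D$ inside.

No action increases $\mathrm{val}$ in expectation. If $x_t$ is the state of $\mathcal N$ at time $t$, the vectors $\mathbb E^\pi\mathrm{val}(x_t)$ are therefore lexicographically nonincreasing. They converge to $\mathbb E^\pi\mathrm{val}(\bar C_\infty)$. If the sequence is not constant, its first nonconstant coordinate is nonincreasing and has a limit below its initial value. In either case, the claim holds.

*Step 4: $\pi$ is optimal.* Soundness gives $g(C)\le\mathrm{val}(\bar C)$ for every $C$, with strict inequality under its second alternative. By the previous steps,
$$\mathrm{val}(x_0)\le\mathbb E^\pi g(C_\infty)\le\mathbb E^\pi\mathrm{val}(\bar C_\infty)\le\mathrm{val}(x_0).$$
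Thus $g(C_\infty)=\mathrm{val}(\bar C_\infty)$ almost surely, and the second alternative has probability zero. The first gives $\mathbb E^\pi U(\bar C_\infty)\ge\mathbb E^\pi g(C_\infty)=\mathrm{val}(x_0)$. Lemma 3.1 completes the proof. □

Together with Section 4, this proves Theorem 3.2(1) and Theorem 3.3(1, 2). We now quantify "sufficiently small", using the root-bound method known from Blackwell optimality [2, 14]. Rational utilities can be scaled to integers.

**Theorem 5.3.** *Suppose that $\mathcal N\times\mathcal T$ has $n$ states, that its transition probabilities have common denominator $\kappa$, and that payoff entries are integers of absolute value at most $R$. Then the conclusion of Theorem 5.2 holds whenever*
$$0<\varepsilon\le1/\Lambda,\qquad\Lambda=\bigl(\kappa(3+dR)\bigr)^{n+1}.$$

*Proof.* It suffices to show that the set of greedy actions is constant on $]0,1/\Lambda]$.

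For a state-action pair $(y,a)$, let $r_{y,a}$ be its expected reward and $\Delta_{y,a}$ its row of discounted successor probabilities. Associate with it the row
$$\kappa\,(e_y-\Delta_{y,a}\mid r_{y,a}).$$
Its entries are integer polynomials in $\varepsilon$. The absolute values of all their coefficients sum to at most $\kappa(3+dR)$.

Stack the $n$ rows of a positional strategy $\mu$ and the row of $(y,a)$. The determinant is
$$\kappa^{n+1}\det(I-\Delta_\mu)\,\bigl(r_{y,a}+\Delta_{y,a}V^\mu_\varepsilon-V^\mu_\varepsilon(y)\bigr).$$
The last factor is the *advantage* of $a$ over $\mu$, and $\det(I-\Delta_\mu)>0$. The determinant is an integer polynomial whose absolute coefficients sum to at most $\Lambda$. If it is nonzero, its lowest-order term dominates the others on $]0,1/\Lambda]$.

Hence every advantage has constant sign on this interval. A positional strategy is reward-optimal from all states exactly when no advantage over it is positive. The greedy actions are then those with advantage zero. □

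For the pointer tracker under lexicographic preference, $d=R=k$, and $\kappa$ can be any common denominator of the probabilities of $\mathcal M$.

## 6 LOWER BOUNDS

The machines in this section are arbitrary. They need not contain the automata or come from a graded tracker.

### 6.1 Memory for Control

*Proof of Theorem 3.2(2).* Let $m_i=\max(1,n_i-1)$ and $\Omega=\prod_i\mathbb Z_{m_i}$. The letters are $\mathrm{add}(c)$ and $\mathrm{test}(j,c)$, for $c\in\Omega$ and $j\in[k]$.

The automaton $\mathcal A_i$ has the states $\mathbb Z_{m_i}$, starts in $0$, and also has a rejecting sink if $n_i>1$. On $\mathrm{add}(c)$, it adds $c_i$ to its state. On $\mathrm{test}(j,c)$, it moves to the sink unless its state is $c_i$. If its state is $c_i$, it stays there, and the transition is marked exactly when $i=j$. No other transitions are marked.

The MDP first emits $\mathrm{add}(0)$ and moves to a state $s_c$, with $c$ uniform in $\Omega$. It then emits $\mathrm{add}(c)$ and moves to a hub. The hub has one self-loop action for each test letter.

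Cycling through the tests for $c$ satisfies all objectives. Since $u$ is strict, an optimal strategy satisfies all of them almost surely. After $\mathrm{add}(c)$, it must therefore avoid the tests for every $c'\ne c$, and use all $k$ tests for $c$. So it uses each of the $k|\Omega|$ hub actions with positive probability. A positional strategy of the product with an $m$-state machine uses at most $m$ hub actions. A reward-optimal positional strategy exists, so faithfulness requires $m\ge k|\Omega|$. □

### 6.2 Memory for Evaluation

The preceding argument counts the memory that a strategy needs. The next one applies when strategies need none.

*Proof of Theorem 3.2(3).* Let $p,q$ be distributions on $\Sigma=[k]$. The MDP $\mathcal M(p,q)$ initially offers two actions. One generates independent letters with distribution $p$ forever, starting with its own transition. The other does the same with $q$. If $p$ has full support and $q$ does not, only the first action is optimal.

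Suppose that a faithful translation has fewer than $k$ states and boundedly many commands. By adding unreachable states and duplicate commands, assume that all its machines have the same set $Z$ of $m=k-1$ states and the same command set $B$.

Enumerate the rational distributions with full support as $p^1,p^2,\dots$, and the other rational distributions as $q^1,q^2,\dots$, allowing repetitions. Choose a machine $\mathcal R_n$ that is faithful for all $\mathcal M(p^i,q^j)$ with $i,j\le n$. Let $V_n(p)$ be its optimal return on independent letters with distribution $p$. Faithfulness excludes ties, so there is a real $t_n$ with
$$V_n(q^j)<t_n<V_n(p^i)\qquad(i,j\le n).\tag{1}$$

The return $V_n(p)$ is the maximum of the returns of the maps $\beta\colon Z\to B$. For fixed $\beta$, the return vector solves
$$\Bigl(\sum_ip_i(I-\Delta_i)\Bigr)V=\sum_ip_ir_i,$$
where $\Delta_i$ is the discounted transition matrix and $r_i$ the expected reward vector on letter $i$. By Cramer's rule, its initial coordinate is $P_{n,\beta}(p)/Q_{n,\beta}(p)$. Here both polynomials are homogeneous of degree $m$, and $Q_{n,\beta}$ is positive on distributions.

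The polynomial $P_{n,\beta}-t_nQ_{n,\beta}$ is nonzero, since it is negative at $q^1$. Divide it by the norm of its coefficient vector. Pass to a subsequence on which the results converge for each of the finitely many $\beta$. The limits $F_\beta$ are nonzero and homogeneous of degree $m$. By (1) and homogeneity:

- (a) $F_\beta(x)\le0$ for every $\beta$, if $x$ is a nonnegative integer vector with a zero entry;
- (b) $F_\beta(x)\ge0$ for some $\beta$, if $x$ is an integer vector with positive entries.

Let $x(\tau)=(\tau,\tau^{k},\dots,\tau^{k^{k-1}})$. Under this substitution, distinct monomials of degree $m<k$ become distinct powers of $\tau$. For each $\beta$, consider the monomial of $F_\beta$ that gives the highest power.

This monomial omits some variable, because $m<k$. If we set that variable to zero, the monomial still dominates as $\tau\to\infty$. By (a), its coefficient is negative. So $F_\beta(x(\tau))<0$ for all $\beta$ and all large integers $\tau$, contradicting (b). □

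### 6.3 Memory for Persistence

We use the conic max-plus Radon theorem, which goes back to Gondran and Minoux; see [13, proof of Theorem 9]. We include its short proof. In this subsection, maxima and inequalities of return vectors are coordinatewise.

**Lemma 6.1.** *For $V_0,\dots,V_m\in\mathbb R^m$, there are disjoint nonempty index sets $I,J$ and real numbers $c_i$, $i\in I\cup J$, with maximum $0$, such that*
$$\max_{i\in I}(V_i+c_i\mathbf 1)=\max_{i\in J}(V_i+c_i\mathbf 1).$$

*Proof.* For each integer $\tau\ge1$, the coordinatewise exponentials satisfy a relation $\sum_i\alpha_i\exp(\tau V_i)=0$ with $\max_i|\alpha_i|=1$. Split the indices of nonzero coefficients by sign, and put $c_i=\tau^{-1}\log|\alpha_i|$. The two maxima then differ by at most $\tau^{-1}\log(m+1)$ in each coordinate.

Pass to a subsequence on which the signs are constant and the $c_i$ converge in $[-\infty,0]$. In the limit, the maxima agree. They are finite because some $c_i$ is $0$. Discard the indices with $c_i=-\infty$. □

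For the objectives $\mathbf{FG}\,p_i$, we identify a letter with the set $K\subseteq[k]$ of propositions that hold.

**Theorem 6.2.** *Let $\mathcal F\subseteq2^{[k]}$ satisfy $u(K\cap K')<u(K'')$ for all $K,K',K''\in\mathcal F$ with $K\ne K'$. Every faithful translation for $\mathbf{FG}\,p_1,\dots,\mathbf{FG}\,p_k$ and $u$ needs $|\mathcal F|$ states. This holds already on deterministic MDPs with four states.*

*Proof.* For disjoint nonempty $I,J\subseteq\mathcal F$ and $K_*\in\mathcal F$, define an MDP as follows.

- State $s_I$ has, for each $K\in I$, an action that emits $K$ and leads to $s_J$.
- State $s_J$ has, for each $K\in J$, an action that emits $K$ and leads to $s_I$.
- State $s_*$ has one self-loop, which emits $K_*$.
- The initial state has copies of the actions of $s_I$ and of $s_*$.

A run that alternates between $s_I$ and $s_J$ emits two distinct members of $\mathcal F$ infinitely often. Its utility is therefore less than $u(K_*)$, and only moving to $s_*$ is optimal. There are finitely many such MDPs. It suffices to show that every machine with $m<|\mathcal F|$ states is unfaithful for one of them.

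Let $\Phi_K$ be the Bellman operator of the machine on the letter $K$:
$$(\Phi_KW)(z)=\max_b\sum_{z'}\delta(z,b,K)(z')\bigl(r(z,b,K,z')+\gamma(z,b,K,z')W(z')\bigr).$$
It is a monotone contraction, with fixed point $V_K\in\mathbb R^m$. Since discounts are at most 1,
$$\Phi_K(V_K+c\mathbf 1)\ge V_K+c\mathbf 1\qquad\text{for }c\le0.\tag{2}$$

Apply Lemma 6.1 to $m+1$ of the vectors $V_K$. This gives $I$, $J$, constants $c_K$, and a common maximum $W$. Choose $K_*$ with $c_{K_*}=0$, so that $W\ge V_{K_*}$. By monotonicity and (2),
$$\max_{K\in I}\Phi_KW\ge W\qquad\text{and}\qquad\max_{K\in J}\Phi_KW\ge W.$$

Value iteration on $s_I$ and $s_J$, started from $W$ at both, is thus nondecreasing. Hence the optimal return vector at $s_I$ is at least $W$. The optimal return vector at $s_*$ is $V_{K_*}\le W$. Some copy of an action of $s_I$ is therefore greedy at the initial state. A greedy positional strategy that uses it is reward-optimal, but does not induce an optimal strategy. □

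*Proof of Theorem 3.3(3).* For lexicographic preference, let $\mathcal F$ consist of the singletons. For equal weights, let it consist of the sets of size $\lfloor k/2\rfloor$. □

## 7 RELATED WORK

**Multi-objective Verification.** For known MDPs, Courcoubetis and Yannakakis [10] optimise weighted regular events, and Etessami et al. [12] study their trade-offs. Chatterjee et al. [8] treat lexicographic objectives. Kupferman and Shenwald [20] study games with monotone weight functions on sets of Büchi or co-Büchi objectives, including the memory that winning strategies need. Our preferences are vector-valued versions of their weight functions. The bounds in Sections 6.2 and 6.3 concern a different resource, since they hold on MDPs with positional optimal strategies.

**Reward Translation.** The closest work is [19], from which we take the problem, the averaging of payoffs over accepting transitions, and the scalarisation by rapidly decreasing weights. The stopping gadget comes from [15]. Stopping probabilities of different orders are used for parity conditions in [17]. Alur et al. [1] show that discounted rewards cannot preserve optimality for reachability independently of the transition probabilities. Le et al. [21] avoid this dependence for one ω-regular objective by using average rewards and machines that observe MDP states. Such machines lie outside our model.

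**Counters and Challenges.** Without skipping, the pointer is the classical counter for generalised Büchi conditions [5, 9]. Oura et al. [22] store a subset instead, observing that a fixed order makes rewards sparser. They also give an example in which positional strategies fail without extra memory, which is the idea behind Section 6.1. Our audits are related to the challenges in alternating GFM automata [18] and to probabilistic Büchi automata [4]. Avni et al. [3] use random schedulers to combine separate policies for several objectives on graphs. Bruyère et al. [6] study games with monotonically ordered objectives.

## 8 CONCLUSION

For $k$ GFM Büchi objectives, the exponential tracker of [19] can be replaced by one with $k$ states, for every monotone preference, and this is optimal in the worst case. For deterministic co-Büchi objectives, the preference matters: lexicographic order needs $k$ states, while equal weights need $\binom{k}{\lfloor k/2\rfloor}$.

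Two questions remain open. One is the optimal tracker size for lexicographic preference over a mixture of Büchi and co-Büchi conditions, without first converting them to Büchi automata. The other is experimental: how the smaller state space trades off against sparser rewards during learning.

## REFERENCES

[1] R. Alur, S. Bansal, O. Bastani, and K. Jothimurugan. 2021. A framework for transforming specifications in reinforcement learning. arXiv:2111.00272.

[2] D. Andersson and P. B. Miltersen. 2009. The complexity of solving stochastic games on graphs. In *ISAAC*. 112–121.

[3] G. Avni, T. A. Henzinger, K. Mallik, S. Sadhukhan, and K. S. Thejaswini. 2026. Decoupled planning for multiple omega-regular objectives. arXiv:2605.13185.

[4] C. Baier and M. Größer. 2005. Recognizing ω-regular languages with probabilistic automata. In *LICS*. 137–146.

[5] C. Baier and J.-P. Katoen. 2008. *Principles of Model Checking*. MIT Press.

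[6] V. Bruyère, Q. Hautem, and J.-F. Raskin. 2018. Parameterized complexity of games with monotonically ordered ω-regular objectives. In *CONCUR*.

[7] N. G. de Bruijn, C. van Ebbenhorst Tengbergen, and D. Kruyswijk. 1951. On the set of divisors of a number. *Nieuw Arch. Wiskunde* 23, 191–193.

[8] K. Chatterjee, J.-P. Katoen, S. Mohr, M. Weininger, and T. Winkler. 2023. Stochastic games with lexicographic objectives. *Formal Methods in System Design*.

[9] Y. Choueka. 1974. Theories of automata on ω-tapes: A simplified approach. *J. Comput. Syst. Sci.* 8, 117–141.

[10] C. Courcoubetis and M. Yannakakis. 1998. Markov decision processes and regular events. *IEEE Trans. Automat. Control* 43, 1399–1418.

[11] L. de Alfaro. 1998. *Formal Verification of Probabilistic Systems*. Ph.D. Dissertation. Stanford University.

[12] K. Etessami, M. Kwiatkowska, M. Y. Vardi, and M. Yannakakis. 2007. Multi-objective model checking of Markov decision processes. In *TACAS*. 50–65.

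[13] S. Gaubert and F. Meunier. 2010. Carathéodory, Helly and the others in the max-plus world. *Discrete Comput. Geom.* 43. arXiv:0804.1361.

[14] J. Grand-Clément and M. Petrik. 2023. Reducing Blackwell and average optimality to discounted MDPs via the Blackwell discount factor. In *NeurIPS*.

[15] E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi, and D. Wojtczak. 2019. Omega-regular objectives in model-free reinforcement learning. In *TACAS*. 395–412.

[16] E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi, and D. Wojtczak. 2020. Good-for-MDPs automata for probabilistic analysis and reinforcement learning. In *TACAS*.

[17] E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi, and D. Wojtczak. 2020. Model-free reinforcement learning for stochastic parity games. In *CONCUR*.

[18] E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi, and D. Wojtczak. 2022. Alternating good-for-MDP automata. arXiv:2205.03243.

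[19] E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi, and D. Wojtczak. 2023. Multi-objective ω-regular reinforcement learning. *Form. Asp. Comput.* 35, 2, Article 12.

[20] O. Kupferman and N. Shenwald. 2024. Games with weighted multiple objectives. In *ATVA*, LNCS 15054. 110–132.

[21] X.-B. Le, D. Wagner, L. Witzman, A. Rabinovich, and L. Ong. 2024. Reinforcement learning with LTL and ω-regular objectives via optimality-preserving translation to average rewards. In *NeurIPS*. arXiv:2410.12175.

[22] R. Oura, A. Sakakibara, and T. Ushio. 2020. Reinforcement learning of control policy for linear temporal logic specifications using limit-deterministic generalized Büchi automata. arXiv:2001.04669.

[23] M. L. Puterman. 1994. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.
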